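# HYBRID STEEPEST-DESCENT METHOD WITH NON-SUMMABLE WEIGHTS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid steepest-descent method whose $k$-th step averages the first $k$ members of a countable family of nonexpansive mappings, with weights $s_i>0$ and relaxations $\alpha_i\in(0,1)$. We determine all weights, relaxations and step sizes for which it converges strongly for every family with a common fixed point, in every reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. Besides two conditions on the steps, the exact requirement is $\sum\alpha_is_i<\infty$. For the necessity, we give each infinite-dimensional separable superreflexive space an equivalent strictly convex, uniformly smooth norm in which, when this series diverges, every step sequence fails for some family. If the space is moreover uniformly convex, or the mappings are affine, then no summability is needed, provided the steps $\lambda_k$ satisfy $\sum\lambda_k=\infty$ and $\lambda_k(s_1+\dots+s_k)\to0$.

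## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $j$, and let $I$ be the identity. We call $E$ *admissible* if it is reflexive and strictly convex and its norm is uniformly Gâteaux differentiable. We call $F:E\to E$ *admissible* if there are $\eta>0$ and $\gamma\in(0,1)$ with $\eta+\gamma>1$ such that

$$\eta\|x-y\|^2\le\langle F(x)-F(y),j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)(x)-(I-F)(y)\|^2$$

for all $x,y\in E$. An example is $F(x)=x-u$ with $u\in E$. A family $\{T_i\}_{i\ge1}$ of nonexpansive mappings on $E$ is *admissible* if $C:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. For admissible data, exactly one $p^*\in C$ satisfies the variational inequality

$$\langle F(p^*),j(p^*-p)\rangle\le0,\quad\forall\,p\in C.\tag{1.1}$$

Yamada [18] introduced the hybrid steepest-descent method to solve (1.1) for finite families in Hilbert spaces. For infinite families on admissible spaces, Buong and Phuong [7] used products of the mappings

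$$T^i=(1-\alpha_i)I+\alpha_iT_i,\qquad\alpha_i\in(0,1),$$

assuming $\sum\alpha_i<\infty$. Buong, Phuong and Thuy [8] used averages with weights $s_i>0$, assuming $\sum s_i<\infty$. Buong, Ha and Thuy [6] then considered the method

$$x_{k+1}=(I-\lambda_kF)S_k(x_k),\qquad S_k=\frac1{\tilde s_k}\sum_{i=1}^ks_iT^i,\qquad\tilde s_k=\sum_{i=1}^ks_i,\tag{1.2}$$

with $\lambda_k\in(0,1)$. They proved strong convergence under the conditions

(L1) $\lim_{k\to\infty}\lambda_k=0$,

(L2) $\sum_{k=1}^\infty\lambda_k=\infty$,

when $s_i=\hat s_{i-1}-\hat s_i$ for a sequence $\{\hat s_i\}$ decreasing strictly to zero. No convergent series appears in their hypotheses. However, these weights telescope, so they are precisely the summable ones. This suggests the following question.

*Can summability really be removed from (1.2)? In particular, can all the mappings have equal weight?*

In uniformly convex spaces with a uniformly Gâteaux differentiable norm, Aoyama et al. [1] and Aoyama and Toyoda [2] treated triangular arrays of weights in which each mapping keeps a weight bounded away from zero. In Hilbert spaces, Censor and Nisenbaum [10] used a fixed summable system of weights for infinite families, and Boţ and Meier [3] imposed an asymptotic condition on the operators themselves. Vanishing weights, with steps that are small relative to each weight, occur in the work of Maingé [13] in Hilbert spaces. They also occur in Suzuki's implicit method [15] for commuting mappings in uniformly smooth spaces. One might therefore expect non-summable weights to require only smaller steps. We show that this is false in admissible spaces.

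Consider the conditions

(L1\*) $\sum_{k\in\Gamma_n}\lambda_k\to0$ for every sequence of finite integer intervals $\Gamma_n$ such that $\min\Gamma_n\to\infty$ and $\sup_n\sum_{k\in\Gamma_n}1/\tilde s_k<\infty$,

(S) $\sum_{i=1}^\infty\alpha_is_i<\infty$.

Condition (L1\*) implies (L1) and follows from $\lambda_k\tilde s_k\to0$. For summable weights it is therefore the same as (L1).

Our main result, Theorem 3.7, says that (1.2) converges strongly to $p^*$ for all admissible data and all starting points if and only if (L1\*), (L2) and (S) hold. The sufficiency contains the theorem of [6], and also covers equal weights when $\sum\alpha_i<\infty$.

The necessity of (S) is the main part of the paper. We construct a strictly convex, uniformly smooth space with the following property. Whenever (L1\*) and (L2) hold and (S) fails, some admissible problem has iterates that converge weakly to a point outside $C$. The space can be arbitrarily close to $\ell_2$ in the Banach–Mazur distance. To our knowledge, this obstruction has not been observed before. By contrast, Theorem 3.8 shows that, under (L2) and $\lambda_k\tilde s_k\to0$, condition (S) is unnecessary if the admissible space is uniformly convex or the mappings are affine.

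Section 2 collects known facts. Section 3 contains the construction and the theorems, and Section 4 applies them to power weights and equal weights.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$ and use $\rightharpoonup$ for weak convergence. In a smooth space,

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{2.1}$$

If the norm is uniformly Gâteaux differentiable, then $j$ is norm-to-weak\* uniformly continuous on bounded sets. A space is uniformly smooth if and only if its squared norm has a derivative that is uniformly continuous on bounded sets. Strictly convex, uniformly smooth spaces are admissible. Every superreflexive space has an equivalent norm that is both uniformly convex and uniformly smooth. See [12] for these facts.

**Lemma 2.1.** ([9]) *If $E$ is smooth and $F$ is admissible, then there is $\tau\in(0,1]$ such that $I-\lambda F$ is Lipschitz continuous with constant $1-\lambda\tau$ for every $\lambda\in(0,1)$.*

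**Lemma 2.2.** ([17]) *Let $a_k\ge0$ and $a_{k+1}\le(1-b_k)a_k+b_kc_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$ and $\limsup c_k\le0$. Then $a_k\to0$.*

**Lemma 2.3.** ([4]) *Let $\{T_i\}$ be an admissible family on a strictly convex Banach space, and let $c_i>0$ with $\sum c_i=1$. Then $\sum c_iT_i$ is nonexpansive and its fixed point set is $C$.*

**Lemma 2.4.** ([11]) *Let $R$ be a nonexpansive self-mapping of a bounded convex subset $D$ of a normed space. Let $y_m\in D$ and $y_{k+1}=(1-h_k)y_k+h_kR(y_k)$, with $h_k\in(0,1)$, for $m\le k\le n$. Then*

$$\|y_{n+1}-R(y_{n+1})\|\le\operatorname{diam}(D)\Big(\pi\sum_{k=m}^nh_k(1-h_k)\Big)^{-1/2}.$$

**Lemma 2.5.** ([5]; see [6, Lemma 3.1]) *Let $E$ and $F$ be admissible, and let $R:E\to E$ be nonexpansive with a fixed point. As $t\downarrow0$, the solutions of $y_t=(I-tF)R(y_t)$ converge strongly to a solution of (1.1) with $C=\mathrm{Fix}(R)$.*

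Lemmas 2.3 and 2.5 give the existence of $p^*$. Its uniqueness follows from the strong accretivity of $F$.

## 3. Main results

Put $w_{k,i}=\alpha_is_i/\tilde s_k$ and $h_k=\sum_{i=1}^kw_{k,i}$. Then

$$S_k=(1-h_k)I+\sum_{i=1}^kw_{k,i}T_i.\tag{3.1}$$

For admissible data, Lemma 2.1 gives

$$\|x_{k+1}-p^*\|\le(1-\tau\lambda_k)\|x_k-p^*\|+\lambda_k\|F(p^*)\|.$$

Thus $\{x_k\}$ is bounded, and $\|x_{k+1}-S_k(x_k)\|=O(\lambda_k)$. By (2.1),

$$\|x_{k+1}-p^*\|^2\le(1-\tau\lambda_k)\|S_k(x_k)-p^*\|^2+2\lambda_k\langle F(p^*),j(p^*-x_{k+1})\rangle.\tag{3.2}$$

The first lemma is a standard step in the analysis of Halpern-type methods (compare [16]).

**Lemma 3.1.** *In the setting of Lemma 2.5, let $p^*$ solve (1.1). If $\{x_k\}$ is any bounded sequence with $x_k-R(x_k)\to0$, then*

$$\limsup_{k\to\infty}\langle F(p^*),j(p^*-x_k)\rangle\le0.$$

*Proof.* Put $q=p^*-F(p^*)$. Then $p^*$ also solves (1.1) for the mapping $x\mapsto x-q$. By Lemma 2.5, the points $y_t=tq+(1-t)R(y_t)$ tend to $p^*$. Pairing $y_t-x_k$ with $j(y_t-x_k)$ and using the nonexpansiveness of $R$, we get

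$$t\langle y_t-q,j(y_t-x_k)\rangle\le\|R(x_k)-x_k\|\,\|y_t-x_k\|.$$

Hence $\limsup_k\langle y_t-q,j(y_t-x_k)\rangle\le0$ for each $t$. Now let $t\downarrow0$ and use the norm-to-weak\* uniform continuity of $j$. □

Next, define

$$z_1=1,\qquad z_{k+1}=\lambda_k+(1-\lambda_k)(1-w_{k,1})z_k.\tag{3.3}$$

**Lemma 3.2.** *Assume (L2). Then (L1\*) holds if and only if $z_k\to0$. In that case, for each $L>0$ and all large $n$ there are integer intervals $\Gamma_n=[m_n,n]$ such that*

$$m_n\to\infty,\qquad L\le\sum_{k\in\Gamma_n}w_{k,1}\le L+1,\qquad\sum_{k\in\Gamma_n}\lambda_k\to0.\tag{3.4}$$

*Proof.* We have $z_k\in[0,1]$. For $\Gamma=[m,n]$, induction on $n$ gives

$$\prod_{k\in\Gamma}(1-w_{k,1})\Big(1-\prod_{k\in\Gamma}(1-\lambda_k)\Big)\le z_{n+1}\le\sum_{k\in\Gamma}\lambda_k+\prod_{k\in\Gamma}(1-w_{k,1}).$$

Since $w_{k,1}=\alpha_1s_1/\tilde s_k\le\alpha_1$, the first product is at least $\exp(-\sum_\Gamma w_{k,1}/(1-\alpha_1))$. The lower bound therefore shows that $z_k\to0$ implies (L1\*).

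Conversely, assume (L1\*). Then $\sum1/\tilde s_k=\infty$, because otherwise (L1\*) would apply to all intervals tending to infinity, contrary to (L2). So intervals with the first two properties in (3.4) exist, and (L1\*) gives the third. The upper bound yields $\limsup z_k\le e^{-L}$ for every $L$. □

We now construct the space. Let $(V,|\cdot|)$ be an infinite-dimensional, separable, uniformly convex and uniformly smooth Banach space. Fix $\rho\in(0,1]$, and let $N$ be the norm on $\mathbb R^2$ with unit ball

$$\{(a,b):a^2+\rho^2((|b|-1)^+)^2\le1\}.$$

This norm is $C^1$ away from the origin, and it is a nondecreasing function of $|a|$ and of $|b|$. Its unit sphere contains no horizontal segment. Moreover,

$$N(a,b)=|a|\quad\text{if }|b|\le|a|,\tag{3.5}$$

$$N(a,b')<N(a,b)\quad\text{if }0\le b'<b\text{ and }b>|a|.\tag{3.6}$$

Choose norm-one functionals $f_l$, $l\ge1$, that separate the points of $V$. Define an injective operator $K:V\to\ell_2$ by $Kv=(\rho^22^{-l}f_l(v))_{l\ge1}$. Then $\|K\|\le\rho^2$, and $K$ has arbitrarily small norm on suitable closed subspaces of finite codimension. Let $E_V$ be $\mathbb R\times V$ with the norm

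$$\|(a,v)\|^2=N(a,|v|)^2+\|Kv\|_2^2,$$

and put $u=(1,0)$.

Adding the last term is the classical way to make a norm strictly convex (see [12]). Here it leaves the set $\{(1,v):|v|\le1\}$ almost flat in the directions where $K$ is small. Our iterates will travel along the edge of this set.

**Lemma 3.3.** *The space $E_V$ is strictly convex and uniformly smooth. Every infinite-dimensional separable superreflexive space is isomorphic to some $E_V$. For $V=\ell_2$, the Banach–Mazur distance from $E_V$ to $\ell_2$ is at most $(1+\rho)^2$.*

*Proof.* Suppose that the norm is constant on the segment from $(a,v)$ to $(a',v')$. Both convex summands of its square are then affine on the segment. Hence $K(v-v')=0$ and $v=v'$. So $N(\cdot,|v|)$ is constant between $a$ and $a'$, which forces $a=a'$.

The derivative of $N(a,|v|)^2$ is

$$\big(\partial_1(N^2)(a,|v|),\ \partial_2(N^2)(a,|v|)\,j(v)/|v|\big),$$

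with second component zero at $v=0$. Here $N^2$ is $C^1$, $\partial_2(N^2)(a,0)=0$, and $j(v)/|v|$ is uniformly continuous outside each neighbourhood of $0$. Thus the derivative is uniformly continuous on bounded sets. The same holds for the derivative of $\|Kv\|_2^2$, so $E_V$ is uniformly smooth.

For the second assertion, take for $V$ a suitably renormed closed hyperplane. For the third, put $\|(a,v)\|_H^2=a^2+\rho^2|v|^2$. In the coordinates $(a,\rho b)$, the unit ball of $N$ lies between the discs of radii $1$ and $1+\rho$. Therefore $\|x\|_H/(1+\rho)\le\|x\|\le(1+\rho)\|x\|_H$. □

For a unit vector $\xi\in V$, put

$$Y_\xi=\{y\in V:|y|=1,\ \langle y,j(\xi)\rangle=0\}.$$

The next lemma provides mappings that pull the second coordinate towards $\xi$. They change the first coordinate only slightly, and not at all near $\{1\}\times Y_\xi$.

**Lemma 3.4.** *There are numbers $\delta(\mu)>0$ and $\omega(\mu)\ge0$, defined for $0<\mu\le1/2$, with $\omega(\mu)\to0$ as $\mu\to0$, that have the following property. For each $\theta>0$ there is $\varepsilon(\mu,\theta)>0$ such that, whenever $|\xi|=1$ and $\|K\xi\|_2\le\varepsilon(\mu,\theta)$, there is a nonexpansive mapping*

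$$U(x)=(g(x),\beta(x)\xi),\qquad x=(a,v)\in E_V,$$

*satisfying:*

(i) *$U(0)=0$, and $U(a,0)=(a,0)$ only if $0\le a\le\mu$;*

(ii) *$|g(x)-a|\le\theta$ and $0\le\beta(x)\le2$ if $|a|\le2$ and $|v|\le2$;*

(iii) *$|\beta(x)-1|\le\mu|a-1|+(1-\mu)|v-\xi|+\mu\omega(\mu)$ for all $x$;*

(iv) *$g(x)=a$ if $|a-1|+|v-y|\le\delta(\mu)/2$ for some $y\in Y_\xi$.*

*Proof.* *Step 1: the function $\beta$.* Put $\kappa=1-\mu^2$ and

$$\ell(a,v)=\inf_{0\le t\le1,\ y\in Y_\xi}\big(\mu|a-t|+(1-\mu)|v-ty|\big),\qquad\beta=\kappa(\ell-\mu^2)^+.$$

Then $\beta(0)=0$ and

$$|\beta(a,v)-\beta(a',v')|\le\kappa\big(\mu|a-a'|+(1-\mu)|v-v'|\big).\tag{3.7}$$

This gives the bound on $\beta$ in (ii).

Let $\varphi(t)$ be the infimum of $|\xi-ty|-1$ over all unit vectors $\xi$ and all $y\in Y_\xi$. The function $t\mapsto|\xi-ty|$ is convex and has its minimum $1$ at $t=0$. So $\varphi$ is nondecreasing on $[0,1]$. Since $|\xi+(\xi-ty)|\ge2$, uniform convexity gives $\varphi(t)>0$ for $t>0$. Consequently,

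$$\omega_0(\mu):=\sup_{0\le t\le1}\Big(t-\frac{1-\mu}\mu\varphi(t)\Big)\to0\quad\text{as }\mu\to0.$$

We have $1-\mu\omega_0(\mu)\le\ell(1,\xi)\le1$. With $\omega(\mu)=\omega_0(\mu)+2\mu$, it follows that $|\beta(1,\xi)-1|\le\mu\omega(\mu)$. Now (3.7) gives (iii).

*Step 2: the function $g$.* For $0<\delta\le\mu/2$, put $\sigma=1+\delta$, $d(v)=\operatorname{dist}(v,Y_\xi)$ and

$$\psi_1=(d(v)+\sigma a-1-2\delta)^+,\qquad\psi_2=(|v|-\sigma a)^+,\qquad\psi=\psi_1-\psi_2.$$

Let

$$Z=\{\psi_1=\psi_2=0\}=\{(a,v):|v|\le\sigma a\le1+2\delta-d(v)\}.$$

We claim that $\delta=\delta(\mu)$ can be chosen, independently of $\xi$, so that

$$\beta=0\quad\text{on }Z.\tag{3.8}$$

Otherwise there are $\delta_n\to0$, unit vectors $\xi_n$, and points $(a_n,v_n)$ of the corresponding sets $Z$ at which the corresponding functions $\ell$ exceed $\mu^2$. Choose $y_n\in Y_{\xi_n}$ with $|v_n-y_n|\le\operatorname{dist}(v_n,Y_{\xi_n})+\delta_n$. Then

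$$1\le|v_n|+|y_n-v_n|\le(1+\delta_n)a_n+|y_n-v_n|\le1+3\delta_n.$$

Along a subsequence, $a_n\to t$, $|v_n|\to t$ and $|y_n-v_n|\to1-t$ for some $t\in[0,1]$. It follows that $v_n-ty_n\to0$. This is immediate for $t=0$ and $t=1$. For $0<t<1$, apply uniform convexity to $v_n/t$ and $(y_n-v_n)/(1-t)$. Thus the values of $\ell$ tend to $0$, a contradiction.

Fix such a $\delta$, and put $g=a-\vartheta\psi$, where $\vartheta\in(0,\theta/5]$ will be chosen in Step 3. Since $|\psi|\le5$ for $|a|,|v|\le2$, property (ii) holds. The function

$$\psi(a,0)=(\sigma a-2\delta)^+-(-\sigma a)^+$$

vanishes exactly for $0\le a\le2\delta/\sigma$, which gives (i). Under the hypothesis of (iv), both expressions whose positive parts define $\psi_1$ and $\psi_2$ are at most $-\delta+\sigma\delta/2<0$. This gives (iv).

*Step 3: nonexpansiveness.* Consider a line $x(t)=x+t(A,w)$, oriented and normalized so that $A\ge0$ and $N(A,B)=1$, where $B=|w|$. Then $A\le1$ and $B\le1+1/\rho$. Along the line, the functions $d(v)$, $|v|$, $\psi_1$, $\psi_2$ and $\beta$ are Lipschitz, so they are all differentiable at almost every $t$. Fix such a $t$, and denote derivatives by primes.

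A nonnegative function has derivative zero at any zero where it is differentiable. If $x(t)\in Z$, then (3.8) gives $\psi'=\beta'=0$, and hence $\|U'\|=A\le1$.

Suppose that $x(t)\notin Z$. Then $\psi'$ is a sum of one or two terms, each of which is at least $\sigma A-B$. With $M=6+2/\rho$, we also have

$$|\psi'|\le M,\qquad|\beta'|\le\kappa\max\{A,B\}\le M.$$

Fix $\sigma_0$ with $1<\sigma_0<\min\{\sigma,1/\kappa\}$. By (3.6) and compactness,

$$q_0:=\max\{N(a,\kappa b):N(a,b)=1,\ b\ge\sigma_0a\ge0\}<1.$$

Choose $\vartheta$ so small that

$$\vartheta M\le\min\{(1-\kappa\sigma_0)/\sigma_0,\ (1-q_0)/2\}.$$

If $B\ge\sigma_0A$, then

$$N(g',\beta')\le N(A,\kappa B)+\vartheta M\le(1+q_0)/2.$$

If $B\le\sigma_0A$, then $1=N(A,B)\le N(\sigma_0A,B)=\sigma_0A$ by (3.5). Therefore $\psi'\ge(\sigma-\sigma_0)/\sigma_0$ and

$$g'=A-\vartheta\psi'\ge A-(1-\kappa\sigma_0)A=\kappa\sigma_0A\ge|\beta'|.$$

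By (3.5) again,

$$N(g',\beta')=g'\le1-\vartheta(\sigma-\sigma_0)/\sigma_0.$$

In both cases $N(g',\beta')\le q_1$, where $q_1<1$ depends neither on $\xi$ nor on the line. Put $\varepsilon(\mu,\theta)=(1-q_1)/M$. Then

$$\|U'\|\le q_1+M\|K\xi\|_2\le1.$$

Thus $\|U'\|\le1$ almost everywhere on the line. Integration gives

$$\|U(a,v)-U(a',v')\|\le N(a-a',|v-v'|)\le\|(a,v)-(a',v')\|.\qquad\square$$

**Lemma 3.5.** *For any positive numbers $\varepsilon_n$, there are unit vectors $\xi_n\in V$ such that*

$$\|K\xi_n\|_2\le\varepsilon_n,\qquad|\xi_{n+1}-\xi_n|\le12/\sqrt n,\qquad\xi_m\in Y_{\xi_n}\ \text{ for }m\ge9n.$$

*Proof.* We choose closed subspaces $V_1\supset V_2\supset\cdots$ of finite codimension and unit vectors $e_l\in V_l$. For $l^2\le n\le(l+1)^2$, the vector $\xi_n$ will be the normalization of

$$(1-t)e_l+te_{l+1},\qquad t=\frac{n-l^2}{2l+1}.\tag{3.9}$$

We require that $K$ have norm at most $\min_{n\le(l+1)^2}\varepsilon_n$ on $V_l$, and that $V_{l+1}\subset\ker j(\xi_n)$ for all $n\le l^2$. This can be arranged inductively, since the latter vectors depend only on $e_1,\dots,e_l$.

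The first assertion is then clear. As $\langle e_{l+1},j(e_l)\rangle=0$, the vector (3.9) has norm at least $\max\{1-t,2t-1\}\ge1/3$. Normalization is $6$-Lipschitz on such vectors. So $|\xi_{n+1}-\xi_n|\le12/(2l+1)\le12/\sqrt n$ for $l^2\le n<(l+1)^2$.

Finally, let $l=\lceil\sqrt n\,\rceil$ and $m\ge9n$. Then $m\ge(l+1)^2$, so $\xi_m\in V_{l+1}\subset\ker j(\xi_n)$. □

The following divergence theorem does not need the special form of the weights in (3.1).

**Theorem 3.6.** *Let $w_{k,i}\ge0$, $1\le i\le k$, be any array such that*

$$h_k:=\sum_{i=1}^kw_{k,i}\in(0,1],\qquad\lim_{k\to\infty}w_{k,i}/h_k=0\quad\text{for every }i.$$

*Let $\lambda_k\in(0,1)$ be arbitrary, and let $F(x)=x-u$ on $E_V$. Then there are an admissible family on $E_V$ and a starting point for which the sequence $x_{k+1}=(I-\lambda_kF)S_k(x_k)$, with $S_k$ given by (3.1), does not converge weakly to $p^*$.*

*If (L2) holds and the sequence (3.3) tends to zero, the family can be chosen so that $C=\{0\}$ and $x_k\rightharpoonup u$ for every starting point.*

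*Proof.* Put $P_k=\prod_{l<k}(1-\lambda_l)$. We begin with two elementary cases.

- If (L2) fails, take $T_i=I$ for all $i$ and $x_1=0$. Then $p^*=u$ and $x_k=(1-P_k)u$, while $\lim P_k>0$.
- If $z_k\not\to0$, take $T_1=0$, $T_i=I$ for $i\ge2$, and $x_1=u$. Then $p^*=0$ and $x_k=z_ku$.

We may thus assume that $P_k\to0$ and $z_k\to0$. Two trajectories satisfy $\|x_k-x_k'\|\le P_k\|x_1-x_1'\|$, so it is enough to treat $x_1=u$.

*Step 1: choice of the family.* Put $\mu_n=\frac12n^{-1/4}$. Choose $1=k_1<k_2<\cdots$ so that, for $m\ge2$,

$$P_{k_m}\le P_{k_{m-1}}/m,\qquad\sum_{i\le k_{m-1}}w_{k,i}\le\mu_m^2h_k\quad\text{for all }k\ge k_m.\tag{3.10}$$

We say that $k$ lies in *stage* $m$ if $k_m\le k<k_{m+1}$. Put $b_1=3$ and, for $m\ge2$,

$$\zeta_m=\frac{12}{\sqrt{m-1}},\qquad b_m=\frac2m+2\omega(\mu_{m-1})+\omega(\mu_m)+\frac{2\zeta_m}{\mu_m}+3\mu_m.$$

Let $D_k=3$ in stage $1$, and let

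$$D_k=z_k+b_m+b_{m-1}+3/m+\zeta_m$$

in stage $m\ge2$. Then $b_m\to0$ and $D_k\to0$. These numbers are fixed before any vector or mapping is chosen.

Take integers $\nu_n\ge k_{9n}$ such that

$$P_k+D_k\le\delta(\mu_n)/2\quad\text{for all }k\ge\nu_n.\tag{3.11}$$

Put

$$\theta_n=2^{-n}P_{\nu_n}/\nu_n,\qquad\varepsilon_n=\min\{\varepsilon(\mu_n,\theta_n),1/n\}.$$

Let $\xi_n$ be given by Lemma 3.5. Let $U_n=(g_n,\beta_n\xi_n)$ be given by Lemma 3.4 for $\mu_n$, $\theta_n$ and $\xi_n$. Define $T_i=U_n$ for $i$ in stage $n$.

A common fixed point $(a,v)$ has $v\in\mathbb R\xi_1\cap\mathbb R\xi_9=\{0\}$. By Lemma 3.4(i), $0\le a\le\mu_n$ for all $n$. Hence $C=\{0\}$.

Write $x_k=(a_k,v_k)$. We shall prove by induction that

$$|a_k-1|\le P_k,\qquad|v_k|\le2.\tag{3.12}$$

This holds for $k=1$.

*Step 2: the second coordinate.* We show that, if (3.12) holds for all indices up to $k$ and $k$ lies in stage $m$, then

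$$|v_k-\xi_m|\le D_k.\tag{3.13}$$

For $m=1$ this is clear. Let $m\ge2$. For $n\in\{m-1,m\}$ we have $\mu_m\le\mu_n\le2\mu_m$ and $|\xi_n-\xi_m|\le\zeta_m$. Also $|a_k-1|\le1/m$. So Lemma 3.4(iii) gives

$$|\beta_n(x_k)\xi_n-\xi_m|\le(1-\mu_m)|v_k-\xi_m|+\mu_m(b_m-3\mu_m).$$

For $n\le m-2$, the left side is at most $3$. By (3.10), the mappings of these earlier stages have total weight at most $\mu_m^2h_k$. Therefore

$$|v_{k+1}-\xi_m|\le\lambda_k+(1-\lambda_k)\big[(1-\mu_mh_k)|v_k-\xi_m|+\mu_mh_kb_m\big].$$

By (3.10) we also have $w_{k,1}\le\mu_mh_k$, whence

$$z_{k+1}\ge\lambda_k+(1-\lambda_k)(1-\mu_mh_k)z_k.$$

Subtracting, we obtain

$$\big(|v_{k+1}-\xi_m|-z_{k+1}-b_m\big)^+\le(1-\lambda_k)\big(|v_k-\xi_m|-z_k-b_m\big)^+.\tag{3.14}$$

The same estimate holds at every earlier index outside stage $1$, with $m$ replaced by the stage of that index. Iterating it through stage $m-1$ and using (3.10), we get

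$$|v_{k_m}-\xi_{m-1}|\le z_{k_m}+b_{m-1}+3/m.$$

For $m=2$, this inequality holds directly because $b_1=3$. Hence

$$|v_{k_m}-\xi_m|-z_{k_m}\le b_{m-1}+3/m+\zeta_m.$$

Iterating (3.14) from $k_m$ up to $k$ now gives (3.13).

*Step 3: the first coordinate.* Assume (3.12) for all indices up to $k$, and let $l\le k$. If $l\ge\nu_n$, then $l$ lies in a stage $m\ge9n$, so $\xi_m\in Y_{\xi_n}$. By (3.11)–(3.13) and Lemma 3.4(iv), $g_n(x_l)=a_l$. If $l<\nu_n$, then $|g_n(x_l)-a_l|\le\theta_n$ by Lemma 3.4(ii). It follows that

$$|a_{l+1}-1|\le(1-\lambda_l)\Big(|a_l-1|+\sum_{n:\,\nu_n>l}\theta_n\Big).$$

Divide by $P_{l+1}$ and sum over $l\le k$. Since $a_1=1$,

$$\frac{|a_{k+1}-1|}{P_{k+1}}\le\sum_{n=1}^\infty\sum_{l<\nu_n}\frac{\theta_n}{P_l}\le\sum_{n=1}^\infty\frac{\nu_n\theta_n}{P_{\nu_n}}=1.$$

Also $|v_{k+1}|\le2$ by Lemma 3.4(ii). This completes the induction.

By (3.12) and (3.13), $a_k\to1$ and $Kv_k\to0$. The sequence $\{v_k\}$ is bounded, $V$ is reflexive and $K$ is injective, so $v_k\rightharpoonup0$. Thus $x_k\rightharpoonup u\notin C$. □

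We can now answer the question of the introduction.

**Theorem 3.7.** *Let $s_i>0$ and $\alpha_i,\lambda_k\in(0,1)$, and fix any one of the spaces $E_V$. The following statements are equivalent.*

(a) *For all admissible $E$, $F$ and $\{T_i\}$, and every $x_1\in E$, the sequence (1.2) converges strongly to $p^*$.*

(b) *For $E=E_V$ and $F(x)=x-u$, for every admissible family and every $x_1$, the sequence (1.2) converges weakly to $p^*$.*

(c) *Conditions (L1\*), (L2) and (S) hold.*

*Proof.* By Lemma 3.3, (a) implies (b).

Assume (b). The two elementary cases in the proof of Theorem 3.6 do not use the limit assumption on the array. They show that (L2) holds and that $z_k\to0$. Lemma 3.2 gives (L1\*). If (S) failed, then

$$\frac{w_{k,i}}{h_k}=\frac{\alpha_is_i}{\sum_{l\le k}\alpha_ls_l}\to0$$

for every $i$, and Theorem 3.6 would contradict (b). So (c) holds.

Assume (c), and put

$$R_k=\frac{\sum_{i\le k}\alpha_is_iT_i}{\sum_{i\le k}\alpha_is_i},\qquad R=\frac{\sum_{i\ge1}\alpha_is_iT_i}{\sum_{i\ge1}\alpha_is_i}.$$

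By Lemma 2.3, $\mathrm{Fix}(R)=C$. Let $D$ be a closed ball centred at $p^*$ that contains $\{x_k\}$. Each $T_i$ maps $D$ into itself, so $R_k\to R$ uniformly on $D$. Since $S_k=(1-h_k)I+h_kR_k$,

$$x_{k+1}=(1-h_k)x_k+h_kR(x_k)+e_k,\qquad\|e_k\|\le O(\lambda_k)+o(h_k).\tag{3.15}$$

By (S), $w_{k,1}\le h_k\le cw_{k,1}$ for a constant $c$. Moreover, $\bar h:=\sup_kh_k<1$, because every $h_k<1$ and $h_k\to\sum\alpha_is_i/\sum s_i<1$. The limit is $0$ if $\sum s_i=\infty$.

Fix $L>0$, and take intervals $\Gamma_n=[m_n,n]$ as in (3.4). Starting at $x_{m_n}$, run (3.15) over $\Gamma_n$ without the errors $e_k$, and denote the final point by $\hat x_{n+1}$. By nonexpansiveness and (3.4),

$$\|x_{n+1}-\hat x_{n+1}\|\le\sum_{k\in\Gamma_n}\|e_k\|\to0.$$

Lemma 2.4 then yields

$$\limsup_{n\to\infty}\|x_{n+1}-R(x_{n+1})\|\le\frac{\operatorname{diam}(D)}{\sqrt{\pi(1-\bar h)L}}.$$

As $L$ is arbitrary, $x_k-R(x_k)\to0$. Since $\|S_k(x_k)-p^*\|\le\|x_k-p^*\|$, inequality (3.2) and Lemmas 3.1 and 2.2 give $x_k\to p^*$. □

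The counterexample uses nonlinear mappings on a space that is not uniformly convex. The last theorem shows that neither feature can be dispensed with. Its ratio condition is of the kind used in [13, 15], and the reduction to a subsequence is in the spirit of [14].

**Theorem 3.8.** *Let $E$, $F$ and $\{T_i\}$ be admissible, and let $s_i>0$ and $\alpha_i\in(0,1)$ be arbitrary. Assume that $\lambda_k\in(0,1)$ satisfies (L2) and $\lambda_k\tilde s_k\to0$. If $E$ is uniformly convex, or if every $T_i$ is affine, then the sequence (1.2) converges strongly to $p^*$.*

*Proof.* Put $y_k=S_k(x_k)$, $r_k=\|x_k-p^*\|$ and $\bar r_k=\|y_k-p^*\|\le r_k$. By (3.2), $r_{k+1}^2\le(1-\tau\lambda_k)r_k^2+\lambda_kc_k$, where

$$c_k=2\langle F(p^*),j(p^*-x_{k+1})\rangle-(1-\tau\lambda_k)\frac{r_k^2-\bar r_k^2}{\lambda_k}.$$

By Lemma 2.2, it suffices to prove that $\limsup c_k\le0$. Suppose that $c_k\ge c>0$ along a subsequence, and restrict $k$ to it. Since $x_{k+1}-y_k\to0$,

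$$\liminf_k\langle F(p^*),j(p^*-y_k)\rangle>0.\tag{3.16}$$

In particular, $\liminf\bar r_k>0$. The inequality $c_k>0$ then gives $r_k-\bar r_k=O(\lambda_k)$. We may assume that $r_k$ and $\bar r_k$ tend to some $r>0$.

Let $\phi_k=j(y_k-p^*)/\bar r_k$. By (3.1),

$$r_k-\bar r_k=(1-h_k)\big(r_k-\langle x_k-p^*,\phi_k\rangle\big)+\sum_{i\le k}w_{k,i}\big(r_k-\langle T_i(x_k)-p^*,\phi_k\rangle\big).$$

Every term on the right is nonnegative. We have $\tilde s_k(1-h_k)\ge(1-\alpha_1)s_1$ and $\tilde s_kw_{k,i}=\alpha_is_i$. Multiplying by $\tilde s_k$, we therefore obtain

$$\langle x_k-p^*,\phi_k\rangle\to r,\qquad\langle T_i(x_k)-p^*,\phi_k\rangle\to r\quad\text{for every }i.\tag{3.17}$$

Suppose that $E$ is uniformly convex. Then (3.17) and $\langle y_k-p^*,\phi_k\rangle\to r$ give $x_k-y_k\to0$ and $x_k-T_i(x_k)\to0$ for each $i$. Hence $y_k-R(y_k)\to0$ for $R=\sum2^{-i}T_i$. By Lemmas 2.3 and 3.1, this contradicts (3.16).

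Suppose instead that $T_i(x)=p^*+G_i(x-p^*)$, with $G_i$ linear and $\|G_i\|\le1$. Put $u_k=(x_k-p^*)/r_k$. If $\|\chi_k\|\le1$ and $\langle u_k,\chi_k\rangle\to1$, then $\chi_k-j(u_k)\rightharpoonup0$. Indeed, for $w\in E$ and $t>0$,

$$\langle w,\chi_k\rangle\le\frac{\|u_k+tw\|-1}t+\frac{1-\langle u_k,\chi_k\rangle}t.$$

As $t\downarrow0$, the first quotient tends to $\langle w,j(u_k)\rangle$ uniformly in $k$. Applying this to $w$ and $-w$ proves the assertion.

By (3.17), we may take both $\chi_k=\phi_k$ and $\chi_k=G_i^*\phi_k$. Pass to a subsequence with $\phi_k\rightharpoonup\phi$. Then $G_i^*\phi=\phi$ for all $i$. By reflexivity, $\phi=j(w)$ for some $w\in E$. We have $\langle G_iw,j(w)\rangle=\|w\|^2$ and $\|G_iw\|\le\|w\|$, so strict convexity gives $G_iw=w$. Thus $p^*+w\in C$, and (1.1) gives $\langle F(p^*),\phi\rangle\ge0$. It follows that

$$\langle F(p^*),j(p^*-y_k)\rangle\to-r\langle F(p^*),\phi\rangle\le0,$$

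which again contradicts (3.16). □

**Remark 3.9.** If $\bar s=\sup s_i<\infty$ and $\{\lambda_k\}$ is nonincreasing, the step conditions of Theorem 3.8 cannot be weakened. The two elementary cases in the proof of Theorem 3.6 use linear mappings and work in every nonzero space. So (L2) and (L1\*) are necessary for convergence for all data. Let $\Gamma_n$ consist of the $\lceil\tilde s_n/(2\bar s)\rceil$ consecutive integers ending at $n$. Then $\min\Gamma_n\ge n/2$, and $\tilde s_k\ge\tilde s_n/2$ on $\Gamma_n$. Hence

$$\sum_{k\in\Gamma_n}\frac1{\tilde s_k}\le\frac1{\bar s}+\frac2{s_1},\qquad\sum_{k\in\Gamma_n}\lambda_k\ge\frac{\lambda_n\tilde s_n}{2\bar s}.$$

In this situation, (L1\*) is therefore equivalent to $\lambda_k\tilde s_k\to0$.

## 4. Application and examples

First take

$$s_i=i^{-a},\qquad\alpha_i=\tfrac12i^{-b},\qquad\lambda_k=(k+1)^{-c},$$

where $a,b\ge0$ and $c>0$. Theorems 3.7 and 3.8 and Remark 3.9 give the exact ranges in which (1.2) converges strongly to $p^*$ for all data of a given class.

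| Class of admissible data | Necessary and sufficient condition |
|---|---|
| uniformly convex spaces, all families | $1-a<c\le1$ |
| all spaces, affine families | $1-a<c\le1$ |
| one space $E_V$, all families | $1-a<c\le1$ and $a+b>1$ |
| all spaces, all families | $1-a<c\le1$ and $a+b>1$ |

In particular, weights that merely decrease to zero are not sufficient in admissible spaces. For $s_i=1/i$ and $\alpha_i=1/2$, every step sequence fails for some family on $E_V$.

Finally, take equal weights $s_i=1$. No power step size works for all data, but

$$\lambda_k=\frac1{(k+2)\ln(k+2)}$$

satisfies (L2) and $k\lambda_k\to0$. With these steps, (1.2) converges strongly to $p^*$ for all admissible data if and only if $\sum\alpha_i<\infty$. For $\alpha_i=1/2$ and $F(x)=x-u$, the method reads

$$x_{k+1}=\lambda_ku+(1-\lambda_k)\Big(\frac12x_k+\frac1{2k}\sum_{i=1}^kT_i(x_k)\Big).\tag{4.1}$$

In $\ell_2$, the sequence (4.1) converges strongly to the common fixed point nearest to $u$, for every admissible family. Yet for every $\epsilon>0$, the space $\ell_2$ has a strictly convex, uniformly smooth norm, $(1+\epsilon)$-equivalent to the usual one, in which the method fails. In that norm there are a unit vector $u$ and nonexpansive mappings $T_i$ whose only common fixed point is $0$, such that (4.1) converges weakly to $u$ from every starting point.
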